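# Learning to Bid When Everyone Learns: Optimal Dynamic Regret in Non-Stationary First-Price Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single bidder in a repeated first-price auction can compete with a clairvoyant, provided that the competing bids vary slowly. When the competitors also learn, that variation is produced by the algorithms themselves. We show that two copies of a minimax-optimal single-bidder policy can suffer linear dynamic regret although their values never change. We then give a deterministic policy that all bidders can use together. It stores three numbers, observes only the bidder's own allocation, and applies to every first-price package auction, with arbitrary complements and feasibility constraints. Suppose that at most $k$ bidders win per round and that the core of the market travels a distance $P$ in $T$ rounds. Then every bidder has dynamic regret $\tilde O(\sqrt{TP}+kP)$. The leading term is optimal even for a lone bidder. Welfare is nearly first-best, and revenue is nearly at least Vickrey revenue. When bidders are substitutes, as in single-item and assignment auctions, the policy is also an approximate equilibrium of the repeated game. For these markets we determine the minimax total regret under a variation budget $V$. It is $\tilde\Theta(\min\{k\sqrt{TV},(kT)^{2/3}V^{1/3}\})$, so the square-root law gives way to a cube-root law in large markets.

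## 1. Introduction

Most display advertising is now sold by first-price auction. An advertiser must decide how far to shade its bid, and the right amount changes as campaigns and audiences change.

Hu et al. (2025) study this problem against a demanding benchmark: a clairvoyant who sees the highest competing bid $m_t$ before bidding. With $m_t$ revealed after each round, they prove that the minimax dynamic regret is $\tilde\Theta(\sqrt{TV_T^m})$, where $V_T^m=\sum_t|m_t-m_{t-1}|$.

The bids $m_t$, however, come from advertisers who face the same problem. Each experiment by one learner looks like drift to the others, who respond with experiments of their own. The condition $V_T^m=o(T)$ is therefore an assumption about the outcome of learning. A guarantee for the market should depend only on how the underlying economy changes.

*Can all bidders compete with the clairvoyant at once, at the rate available to a lone bidder, assuming only that the market's fundamentals move slowly?*

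### 1.1. Our Contributions

We consider $n$ learners, together with arbitrary outside bidders, in a repeated pay-as-bid auction with at most $k$ winning learners per round. We measure non-stationarity by the path length $P$ of the core, or by the variation $V$ of the learners' marginal contributions to welfare. Neither is defined in terms of the learners' bids.

- **Single-bidder optimality does not survive self-play.** Two bidders with constant values who run the AR-Prod policy of Hu et al. (2025) each suffer $\Omega(T)$ dynamic regret (Proposition 2).
- **One policy works in every market.** Our main result gives each learner regret $\tilde O(\sqrt{TP}+kP)$ from win/loss feedback, together with welfare and revenue guarantees (Theorem 1). Logarithmically many public restart signals remove the need to know $P$ (Corollary 1).
- **Large markets have a different exponent.** For substitutes we determine the total regret in all of $k$, $T$ and $V$, up to logarithms (Theorems 2 and 4). If $V=\nu kT$, the optimal regret per winner and per round is $\tilde\Theta(\min\{\sqrt{k\nu},\nu^{1/3}\})$.
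- **The policy is nearly self-enforcing.** For substitutes, payoffs track the Vickrey payoffs, and no learner gains much by switching to any other strategy (Theorem 3).

**Table 1.** Dynamic regret when all learners have win/loss feedback, for $2\le P\le T$ and $2k\le V\le kT$.

| Markets | Criterion | Upper bound | Lower bound (Theorem 4) |
|---|---|---|---|
| All | Each learner | $\tilde O(\sqrt{TP}+kP)$, Theorem 1 | $\Omega(\sqrt{TP})$ |
| Substitutes, $V\le T/k^2$ | Sum over learners | $\tilde O(k\sqrt{TV})$, Theorem 2 | $\Omega(k\sqrt{TV})$ |
| Substitutes, $V\ge T/k^2$ | Sum over learners | $\tilde O((kT)^{2/3}V^{1/3})$, Theorem 2 | $\Omega((kT)^{2/3}V^{1/3})$ |

### 1.2. Key Challenges

A winner discovers that she overpays only by lowering her bid until she loses. With complements, her loss also defeats her partners, who cannot tell her experiment from a change in the market. If learners simply took turns, one of them could suffer from the experiments of all the others. There is also no unique equilibrium to track, since complementary winners can divide their payment in many ways.

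Our policy keeps each learner's own loss frequency near a prescribed rate, whoever causes the losses. It is also built so that a learner's profit target moves far only if she keeps losing while asking for less than her recent average. The losers of a round jointly ask for at least as much as the core allows them. Convexity keeps the averages near the core. So the losers can jointly be below their averages only to the extent that the core has moved. This bounds the movement of the entire market by $\tilde O(P)$ without identifying an equilibrium.

### 1.3. Paper Organization

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 prove the upper and lower bounds. Section 6 states what remains open.

### 1.4. Notations

Let $N=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. For $y\in\mathbb R^n$ and $L\subseteq N$, write $y(L)=\sum_{i\in L}y_i$. Vector inequalities are coordinatewise, and $\mathbf e_i$ is the $i$th unit vector. The Hausdorff distance in the $\ell_1$ norm is $\operatorname{dist}$. We set $\Lambda=12+\log_2(nT)$, and $\tilde O$ hides powers of $\Lambda$.

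## 2. Related Work

**Learning in Non-stationary Environments.** Variation budgets and batch arguments go back to Besbes et al. (2015). Hu et al. (2025) bring them to first-price auctions, and they ask about partial feedback and rewards with several discontinuities. One learner with a fixed value and win/loss feedback faces the problem of pricing against a moving target (Paes Leme et al. 2021). For that problem, Feng and Rezaeimoghadam (2026) prove an $O((\sqrt{TV}+1)\log T)$ bound with a known budget and a nearly matching lower bound. We claim no new rate for $n=1$.

**First-price Package Auctions.** Profit-target bids and their connection to the core are due to Bernheim and Whinston (1986); see also Ausubel and Milgrom (2002). Winner determination on such bids finds a most violated core constraint (Day and Raghavan 2007). Niazadeh et al. (2022) use this fact to compute a bidder-optimal core point centrally. Lahaie et al. (2025) study what feedback an exchange should give in such auctions.

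The closest earlier work is Hoy et al. (2013). They show that profit-target bidders who see only wins and losses, and who obey certain behavioral axioms, eventually approach equilibrium. We adopt their view of the auction. Their guarantees concern where bids eventually settle, whereas ours are optimal finite-time regret bounds under arbitrary drift.

**Markets of Learners.** Deng et al. (2022), Kolumbus and Nisan (2022) and Ahunbay et al. (2026) analyze general-purpose learning dynamics in first-price auctions. Yang et al. (2026) give negative results for joint no-regret among pacing bidders. Nax and Pradelski (2015) study aspiration dynamics in fixed assignment games, and Cheung et al. (2018) track equilibria of changing divisible-goods markets. Lykouris et al. (2016) guarantee a constant fraction of optimal welfare in simultaneous item auctions with high turnover. Their result covers all adaptive learners. Ours concerns one policy in the package auction, and gives nearly full welfare and clairvoyant regret bounds.

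Our policy borrows the paired multiplicative weights of Kivinen and Warmuth (1997) and the error-frequency control of Gibbs and Candès (2021). Its use of averaging is in the spirit of Cutkosky (2019).

## 3. Problem Formulation and Main Results

### 3.1. Problem Formulation

Let $\mathcal O$ be a finite set of feasible allocations. An allocation $o$ gives a bundle $o_i$ to each learner $i$, and at most $k\ge1$ of these bundles are nonempty.

In round $t$, learner $i$ sees her valuation $v_{i,t}$, which maps bundles to $[0,1]$. She submits a nonnegative bid $b_{i,t}$ for each bundle. Both vanish on the empty bundle. A function $g_t:\mathcal O\to\mathbb R$ gives the seller's best proceeds from outside bidders, net of costs, when the learners receive $o$. The exchange chooses an allocation $o_t$ that attains
$$R_t=\max_{o\in\mathcal O}\Big[g_t(o)+\sum_i b_{i,t}(o_i)\Big],$$
breaking ties arbitrarily. Learner $i$ observes only her own bundle $o_{i,t}$ and earns $r_{i,t}=v_{i,t}(o_{i,t})-b_{i,t}(o_{i,t})$.

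Let $B_{i,t}(o)=g_t(o)+\sum_{j\ne i}b_{j,t}(o_j)$. The clairvoyant reward and the dynamic regret of learner $i$ are
$$r^*_{i,t}=\max_o\big[v_{i,t}(o_i)+B_{i,t}(o)\big]-\max_o B_{i,t}(o)\in[0,1],\qquad \mathrm{DR}_i=\sum_{t=1}^T(r^*_{i,t}-r_{i,t}).$$
To obtain allocation $o$, the learner must pay at least $\max B_{i,t}-B_{i,t}(o)$. So no bid earns more than $r^*_{i,t}$. Lemma 1 shows that $r^*_{i,t}$ is the supremum of what she can earn.

Define
$$W_t(S)=\max_o\Big[g_t(o)+\sum_{i\in S}v_{i,t}(o_i)\Big],\qquad c_t(L)=W_t(N)-W_t(N\setminus L).$$
The marginal contribution $c_t$ is nondecreasing, with $c_t(\emptyset)=0$ and $c_t(N)\le k$. The Vickrey payoff of learner $i$ is $\pi_{i,t}=c_t(\{i\})$. If the learners bid truthfully and paid Vickrey prices, the seller would receive $R^{\rm Vic}_t=W_t(N)-\pi_t(N)$.

Realized welfare is $R_t+r_t(N)\le W_t(N)$. Let $\mathrm{WL}$ be the shortfall summed over rounds, and let $\mathrm{OPT}=\sum_tc_t(N)\le kT$. Since $R_t\ge W_t(\emptyset)$, all bidding strategies satisfy
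$$\sum_t r_t(N)\le \mathrm{OPT}.\tag{1}$$

The *core*, in the learners' payoffs, is
$$K_t=\{y\in\mathbb R^n_+:\ y(L)\le c_t(L)\text{ for all }L\subseteq N\}.$$
It is convex and downward closed in $\mathbb R^n_+$. With $c_0\equiv0$ and $K_0=\{0\}$, our two regularity measures are
$$P_T=\sum_{t=1}^T\operatorname{dist}(K_t,K_{t-1}),\qquad V_T=\sum_{t=1}^T\|c_t-c_{t-1}\|_\infty .$$
Throughout, $P\ge\max\{P_T,1\}$ and $V\ge\max\{V_T,1\}$ are budgets.

**Example 1.** For a single item with highest outside bid $m_t$, let $g_t(o)=m_t$ if no learner is served and $g_t(o)=0$ otherwise. If $n=1$, then $r_t^*=(v_t-m_t)^+$, the benchmark of Hu et al. (2025). For any $n$, the core allows a learner only the amount by which her value exceeds all other values and $m_t$. Thus $P_T$ ignores shifts common to all participants and all changes below the top two.

**Remark 1.** For $t\ge2$,
$$\|c_t-c_{t-1}\|_\infty\le2\|g_t-g_{t-1}\|_\infty+2\sum_i\|v_{i,t}-v_{i,t-1}\|_\infty .$$
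Lemma 2 gives $P_T\le2kV_T$, so both measures are small when fundamentals drift slowly. Unlike $V_T^m$, they involve the learners' values. Our bounds therefore do not contain the single-learner bound of Hu et al., which allows arbitrary values.

### 3.2. The Profit-Target Framework

A learner with *target* $u_i\ge0$ bids $(v_i(\cdot)-u_i)^+$ on every bundle. We drop the time index in this subsection. The largest violation of a core constraint by $u\in\mathbb R^n_+$ is the convex function
$$\Phi(u)=\max_{L\subseteq N}\,[u(L)-c(L)]\ \ge 0 .$$
The next lemma collects standard facts about these bids.

**Lemma 1.** *Suppose the learners use targets $u$ and the exchange chooses $o$. Let $L$ satisfy $\{i:v_i(o_i)<u_i\}\subseteq L\subseteq\{i:v_i(o_i)\le u_i\}$.*

*(a) $R=W(N)-u(N)+\Phi(u)$, and $u(L)-c(L)=\Phi(u)$.*

*(b) $0\le r_i\le u_i$, with $r_i=u_i$ for $i\notin L$. The welfare shortfall is at most $u(L)$.*

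*(c) The slack $s_i=(r_i^*-u_i)^+$ equals $R-\max B_i$ and satisfies $\Phi(u+s_i\mathbf e_i)=\Phi(u)$. Against any competing bids, a target below $r_i^*$ is earned in full.*

*Proof.* (a) We have $\sum_i(v_i-u_i)^+=\max_S\sum_{i\in S}(v_i-u_i)$. Hence $R=\max_S[W(S)-u(S)]$, which is the first identity. At $o$, the set $S=N\setminus L$ attains the inner maximum. So $R\le W(N\setminus L)-u(N\setminus L)\le R$, which gives the second.

(b) The first claims follow from $r_i=\min\{v_i(o_i),u_i\}$. By (a), $R+r(N)\ge W(N)-u(L)$.

(c) If learner $i$ alone changes her target to $x\ge0$, the winning total becomes
$$R(x)=\max B_i+(r_i^*-x)^+.\tag{2}$$
Taking $x=u_i$ gives the formula for $s_i$. The sum $R(x)+x$ is constant on $[u_i,u_i+s_i]$, so by (a) $\Phi$ is constant there too. If $x<r_i^*$, then $R(x)>\max B_i$. Her accepted bid is then positive, and she earns $x$. ∎

**Lemma 2.** *For every $u\in\mathbb R_+^n$ there is $\tilde u\in K$ with $\tilde u\le u$ and $\|u-\tilde u\|_1\le2k\,\Phi(u)$. Consequently $P_T\le2kV_T$.*

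*Proof.* Let $\tilde u_i=(u_i-\Phi(u))^+$. Given $L$, let $L'=\{i\in L:\tilde u_i>0\}$. If $L'\neq\emptyset$, then $\tilde u(L)\le u(L')-\Phi(u)\le c(L')\le c(L)$. So $\tilde u\in K$.

Let $S$ be the set of learners served in an efficient allocation. Then $c(N\setminus S)=0$, so $u(N\setminus S)\le\Phi(u)$. Therefore $\|u-\tilde u\|_1\le(k+1)\Phi(u)$. The same holds for $c_0$, with $S=\emptyset$. Finally, a point of either $K_{t-1}$ or $K_t$ violates the constraints of the other by at most $\|c_t-c_{t-1}\|_\infty$. ∎

We call the learners *substitutes* if $\Phi$ is submodular on $\mathbb R^n_+$ in every round. This is the indirect-utility form of the gross substitutes condition for $W$ (Ausubel and Milgrom 2002). In an *assignment market*, all bidders, including outsiders, have unit demand. Examples are single-item auctions and position auctions with a separate bid for each slot.

**Proposition 1.** *In an assignment market, the learners are substitutes.*

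*Proof.* Treat each outsider as having target $0$ and values equal to her bids. By duality for bipartite matching, with item prices $-p_j$,
$$R=\min_{p\le0}\Big\{-\sum_jp_j+\sum_i\big(\max\{u_i,\ \max_j(v_{ij}+p_j)\}-u_i\big)\Big\}.$$
A maximum of shifted coordinates is submodular, so the objective is submodular in $(u,p)$. If $p,p'$ are optimal for $u,u'$, use $p\vee p'$ for $u\vee u'$ and $p\wedge p'$ for $u\wedge u'$. This shows that $R$ is submodular in $u$. By Lemma 1(a), so is $\Phi$. ∎

### 3.3. Main Results

**Theorem (informal).** *Suppose all learners run Algorithm 1 with a suitable common rate.*

- *In every market, each has regret $\tilde O(\sqrt{TP}+kP)$. No policies can guarantee $o(\sqrt{TP})$ (Theorems 1 and 4).*
- *For substitutes, the total regret is $\tilde O(\min\{k\sqrt{TV},(kT)^{2/3}V^{1/3}\})$. This is optimal up to logarithms (Theorems 2 and 4).*
- *For substitutes, a unilateral deviation gains at most $\tilde O(k\sqrt{TP})$ (Theorem 3).*

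## 4. Dynamic Regret Upper Bounds

### 4.1. Dynamic Regret Rates under the Core Path-Length Constraint

#### 4.1.1. Why Is a Single-Learner Guarantee Not Enough?

For a bidder with value $1$, AR-Prod (Hu et al. 2025) samples bids from $\{1/T,2/T,\dots,1\}$ and works in batches. A batch starts from uniform weights. Each round multiplies every weight by a factor in $[1/2,1]$. The batch ends once its length reaches $\sqrt{T/(\hat V+1/T)}$, where $\hat V$ is the variation of the competing bid accumulated within batches so far. We use only these facts.

**Proposition 2.** *Two bidders with constant value $1$ for a single item, running independent copies of AR-Prod, each have expected dynamic regret $\Omega(T)$. In this market $P_T=0$.*

*Proof.* Call the bidders A and B, and let $T\ge10$. Both Vickrey payoffs are zero, so $P_T=0$. Since $\hat V\le T-1$, every completed batch has at least two rounds. Let $J_B(t)$ count the batches that B starts by round $t$.

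*Restarts create variation.* Call a round exposed for A if it does not start a batch of A and is the first or second round of a batch of B. This is known before the round. Bidder A never starts batches in two consecutive rounds. So the number $X(t)$ of exposed rounds by time $t$ is at least $J_B(t)-1$.

In an exposed round, each bid of B has probability at most $2/T$. With probability at least $1/2$, her bid therefore moves by at least $1/16$, and this is added to $\hat V_A$. Thus $(4/3)^{X(t)}2^{-16\hat V_A(t)}$ is a nonnegative supermartingale. By Ville's maximal inequality it stays below $16$ with probability at least $15/16$. In that case
$$\hat V_A(t)\ge (J_B(t)-11)/40\quad\text{for all }t.$$
The same holds with the roles exchanged. Let $Y(t)=\min\{\hat V_A(t),\hat V_B(t)\}$. Round $2$ is exposed for both bidders, so $Y(2)\ge1/16$ with probability at least $1/4$. All three events hold with probability at least $1/8$. Assume that they do.

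*Variation creates restarts.* After round $t\ge2$, each bidder starts a batch in every window of $\lceil\sqrt{T/Y(t)}\rceil$ rounds. For $2t\le T$, each therefore starts at least $\frac t2\sqrt{Y(t)/T}-1$ batches by round $2t$. Hence $Y(2t)\ge\frac t{80}\sqrt{Y(t)/T}-0.3$. Since also $5Y(2t)\ge 0.3$,
$$Y(2t)\ge\frac t{480}\sqrt{Y(t)/T}.$$
By induction, $Y(t)\ge\kappa^2t^2/T$ for $t=2,4,8,\dots$, with $\kappa=1/1920$. Taking such a $t$ in $(T/4,T/2]$ gives $J_B(T)\ge\kappa T/32-1$.

*Restarts create regret.* When B starts a batch, her bid is uniform. The clairvoyant reward of A then has mean $\frac12-\frac1{2T}$, while a bid $b$ earns at most $b(1-b)\le\frac14$ in expectation. So $\mathbb E[\mathrm{DR}_A]\ge\mathbb E[J_B(T)]/5=\Omega(T)$. The same holds for B. ∎

This is consistent with the theorem of Hu et al., because the two bidders make $V_T^m$ linear in $T$.

#### 4.1.2. Minimax-Optimal Policy and Restart Scheme

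Each learner keeps an anchor $z$, which averages her past targets, a markup $a$, and a discount $d$. Wins slowly increase the markup and shrink the discount. A loss roughly halves the markup and doubles the discount.

> **Algorithm 1: Anchored Profit Target (APT)**
>
> **Input:** a rate $0<\alpha\le1/(8\Lambda)$.
>
> Set $\epsilon=2^{2-\Lambda}=1/(1024nT)$, $z_1=0$ and $a_1=d_1=\epsilon$. In round $t$:
>
> 1. Let $x_t=z_t+a_t-d_t$ and $u_t=\min\{1,x_t^+\}$. Bid $(v_t(\cdot)-u_t)^+$.
> 2. Set $\ell_t=1$ (a loss) if the bundle received is worth less than $x_t$. Otherwise set $\ell_t=0$.
> 3. Update
> $$z_{t+1}=(1-\alpha)z_t+\alpha u_t,$$
> $$a_{t+1}=\max\{\epsilon,(1+\alpha-\ell_t/2)\,a_t\},\qquad d_{t+1}=\max\{\epsilon,(1-4\alpha+\ell_t)\,d_t\}.$$

Let $C_0=1050$. We have not optimized constants.

**Theorem 1.** *In any market, suppose all learners run APT with the same $\alpha\le1/(8k\Lambda)$. Then*
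$$\mathrm{DR}_i\le6\alpha T+\Lambda+\frac{C_0\Lambda^2P}{\alpha}\quad\text{for every }i,$$
$$\mathrm{WL}\le3\alpha\Lambda\,\mathrm{OPT}+1,\qquad \sum_t(R_t^{\rm Vic}-R_t)^+\le12k\Lambda P .$$
*In particular, the rate $\alpha^*=\min\{\Lambda\sqrt{P/T},\,1/(8k\Lambda)\}$ gives $\mathrm{DR}_i=O(\Lambda\sqrt{TP}+k\Lambda^3P)$.*

The bounds hold on every path, so valuations and outside bids may react to past play. The proof has three steps. The first concerns one learner and assumes nothing about the others.

**Lemma 3.** *A learner who runs APT satisfies the following. Unrestricted sums run over $t\le T$.*

*(a) For every interval $I$ of rounds, $\ \alpha|I|-\Lambda\le\sum_{t\in I}\ell_t\le6\alpha|I|+\Lambda$.*

*(b) $\ \frac18\sum_{t<T}|u_{t+1}-u_t|\le\sum_t\ell_t(z_t-u_t)+3z_{T+1}+3\epsilon T$.*

*(c) If $\xi_1=0$ and $\xi_{t+1}=(1-\alpha)\xi_t+f_t$ with $f_t\ge0$, then $\ \sum_t\ell_t\xi_t+3\xi_{T+1}\le2\Lambda\sum_tf_t$.*

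*(d) $\ \sum_t\ell_tu_t\le3\alpha\Lambda\sum_tr_t+4\epsilon T$.*

*Proof.* We have $z_t\in[0,1]$. A loss implies $x_t>0$, and a win implies $x_t\le1$.

We first show by induction that $a_t,d_t\le4$ and $a_td_t\le4\epsilon$. After a loss, $d_t<1+a_t$. Together with the product bound this forces $d_t\le2$, so $d_{t+1}\le4$, while $a_{t+1}\le a_t$. After a win, $a_t\le1+d_t$. In the same way $a_{t+1}\le4$, while $d_{t+1}\le d_t$. If either new value equals $\epsilon$, the new product is at most $4\epsilon$. Otherwise the product is multiplied by $(1+\alpha)(1-4\alpha)$ or by $(\frac12+\alpha)(2-4\alpha)$. Both factors are at most $1$.

(a) Each of $\log_2a_t$ and $\log_2d_t$ stays in a range of length $\log_2(4/\epsilon)=\Lambda$. For $\alpha\le1/96$, concavity gives $\log_2(1+\alpha)\ge\alpha$ and $\log_2(1-4\alpha)\ge-6\alpha$. Hence
$$\log_2(a_{t+1}/a_t)\ge\alpha-\ell_t,\qquad\log_2(d_{t+1}/d_t)\ge\ell_t-6\alpha .$$
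Sum these over $I$.

(b) The updates give
$$a_{t+1}-a_t\le(\alpha-\ell_t/2)a_t+\epsilon,\qquad d_{t+1}-d_t\le(\ell_t-4\alpha)d_t+\epsilon.$$
Both variables start at their minimum, so the left sides have nonnegative sums. Thus
$$\sum\ell_ta_t\le2\alpha\sum a_t+2\epsilon T,\qquad\sum\ell_td_t\ge4\alpha\sum d_t-\epsilon T.$$
Since $x_t-z_t=a_t-d_t$, it follows that
$$\sum(\ell_t-3\alpha)(x_t-z_t)\le-\alpha\sum(a_t+d_t)+3\epsilon T.$$
If $x_t<0$ then $\ell_t=0$, and if $x_t>1$ then $\ell_t=1$. So $(\ell_t-3\alpha)(u_t-x_t)\le0$, and we may replace $x_t$ by $u_t$ on the left. Using $\alpha\sum(u_t-z_t)=z_{T+1}$, we get
$$\alpha\sum(a_t+d_t)\le\sum\ell_t(z_t-u_t)+3z_{T+1}+3\epsilon T.\tag{3}$$

Next, $u_t\le z_t+a_t$, so $x_{t+1}-x_t\le\alpha a_t+\alpha a_t+4\alpha d_t$. Clipping is monotone and $1$-Lipschitz, so $(u_{t+1}-u_t)^+\le4\alpha(a_t+d_t)$. As $u_1=0\le u_T$, the total decrease of $u_t$ is at most its total increase. Its total variation is therefore at most $8\alpha\sum(a_t+d_t)$. Now apply (3).

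(c) Put $\ell_t=0$ for $t>T$. The coefficient of $f_\tau$ in $\sum\ell_t\xi_t$ is
$$\sum_{j\ge1}(1-\alpha)^{j-1}\ell_{\tau+j}=\sum_{h\ge1}\alpha(1-\alpha)^{h-1}\sum_{j=1}^h\ell_{\tau+j}\le6+\Lambda,$$
by (a). Also $\xi_{T+1}\le\sum f_t$, and $\Lambda+9\le2\Lambda$.

(d) Apply (c) with $\xi_t=z_t$ and $f_t=\alpha u_t$. Then (b) gives $\sum\ell_tu_t\le2\alpha\Lambda\sum u_t+3\epsilon T$. Substitute $u_t\le r_t+\ell_tu_t$ and use $2\alpha\Lambda\le1/4$. ∎

From now on $u_t$, $z_t$ and $\ell_t$ are vectors indexed by learners. Put
$$L_t=\{i:\ell_{i,t}=1\},\qquad\phi_t=\Phi_t(u_t),\qquad M=\sum_{t<T}\|u_{t+1}-u_t\|_1.$$
The set $L_t$ meets the condition of Lemma 1, so
$$\ell_t\cdot u_t=c_t(L_t)+\phi_t.\tag{4}$$

We also use a consequence of downward closure. Any point of $K_t$ can be *decreased* to a point of $K_{t'}$ at $\ell_1$ cost at most $\operatorname{dist}(K_t,K_{t'})$. To do so, take its coordinatewise minimum with a nearest point of $K_{t'}$. In particular, every $y\in K_t$ has $\|y\|_1\le P$.

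The second step rules out the feedback loop of Proposition 2.

**Lemma 4 (movement).** *Suppose all learners run APT with the same $\alpha$.*

*(a) If $\alpha\le1/(8k\Lambda)$, then $M+4\sum_t\phi_t\le24\Lambda P$.*

*(b) For every $\alpha\le1/(8\Lambda)$, $M\le9V/\alpha$.*

*Proof.* Summing Lemma 3(b) over learners gives
$$\frac M8\le\sum_t\ell_t\cdot(z_t-u_t)+3\|z_{T+1}\|_1+1.\tag{5}$$

(a) We construct points $y_t\in K_t$ that follow the anchors. Let $y_1=0$ and $K_{T+1}=K_T$. Take $\tilde u_t\in K_t$ from Lemma 2 and put
$$\hat y_t=(1-\alpha)y_t+\alpha\tilde u_t.$$
By convexity $\hat y_t\in K_t$. Decrease it to $y_{t+1}\in K_{t+1}$ at cost at most $\operatorname{dist}(K_t,K_{t+1})$.

The excess $\xi_t=z_t-y_t$ satisfies $\xi_1=0$ and
$$\xi_{t+1}=(1-\alpha)\xi_t+f_t,\qquad f_t=\alpha(u_t-\tilde u_t)+(\hat y_t-y_{t+1})\ge0 .$$
Moreover, $\sum\|f_t\|_1\le2k\alpha\sum\phi_t+P$.

Since $y_t\in K_t$, equation (4) gives $\ell_t\cdot(y_t-u_t)\le-\phi_t$. Substitute $z_t=y_t+\xi_t$ in (5) and apply Lemma 3(c) to each coordinate:
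$$\frac M8+\sum\phi_t\le2\Lambda\sum\|f_t\|_1+3\|y_{T+1}\|_1+1\le4k\alpha\Lambda\sum\phi_t+(2\Lambda+4)P .$$
The claim follows from $4k\alpha\Lambda\le\frac12$ and $2\Lambda+4\le3\Lambda$.

(b) By (4) and the convexity of $\Phi_t$,
$$\ell_t\cdot(z_t-u_t)\le\Phi_t(z_t)-\Phi_t(u_t)\le\frac{\Phi_t(z_t)-\Phi_t(z_{t+1})}{\alpha}.$$
We have $\Phi_1(z_1)=0$ and $|\Phi_t-\Phi_{t-1}|\le\|c_t-c_{t-1}\|_\infty$. So the right sides sum to at most $(V-\Phi_T(z_{T+1}))/\alpha$. Also,
$$\|z_{T+1}\|_1\le c_T(N)+\Phi_T(z_{T+1})\le V+\Phi_T(z_{T+1}).$$
As $\alpha\le1/96$, inequality (5) gives $M/8\le V/\alpha+4V\le 9V/(8\alpha)$. ∎

The third step turns small movement into small overpayment. Every learner loses regularly, and each loss exhibits a tight or violated constraint that contains her.

**Lemma 5 (slack).** *Suppose all learners run APT with the same $\alpha$. Let $w_t\in\mathbb R^n_+$ satisfy $\Phi_t(u_t+w_t)\le\phi_t$ for every $t$.*

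*(a) If $\alpha\le1/(8k\Lambda)$, then $\sum_t\|w_t\|_1\le C_0\Lambda^2P/\alpha$.*

*(b) For every $\alpha\le1/(8\Lambda)$, $\sum_t\|w_t\|_1\le C_0\Lambda V/\alpha^2$.*

*Proof.* Divide time into batches of length $H=\lceil2\Lambda/\alpha\rceil\le3\Lambda/\alpha$, leaving fewer than $H$ rounds at the end. For a batch $I$, let $M_I$, $P_I$ and $V_I$ be the parts of $M$, $P_T$ and $V_T$ that come from consecutive rounds inside $I$. By Lemma 3(a), each learner loses between $\alpha H/2$ and $7\alpha H$ times in $I$. So for $t\in I$,
$$\sum_{\tau\in I}\ell_\tau\cdot w_t\ge\frac{\alpha H}2\|w_t\|_1,\qquad\sum_{\tau\in I}\ell_\tau\cdot(u_\tau-u_t)\le7\alpha HM_I.\tag{6}$$

(a) Fix $t\in I$. By Lemma 2, decrease $u_t+w_t$ into $K_t$ at cost at most $2k\phi_t$. From there, decrease successively into the later cores of the batch, and separately into the earlier ones. Let $y$ be the coordinatewise minimum of the two endpoints. Then
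$$y\in\bigcap_{\tau\in I}K_\tau,\qquad y\le u_t+w_t,\qquad\|u_t+w_t-y\|_1\le2k\phi_t+P_I.$$
By (4), $\ell_\tau\cdot y\le\ell_\tau\cdot u_\tau$ for all $\tau\in I$. Equivalently,
$$\ell_\tau\cdot w_t\le\ell_\tau\cdot(u_\tau-u_t)+\ell_\tau\cdot(u_t+w_t-y).$$
Summing over $\tau$ and using (6) and the loss counts gives
$$\|w_t\|_1\le14(M_I+P_I+2k\phi_t).$$
In a leftover round, Lemma 2 gives $\|w_t\|_1\le P+2k\phi_t$. Since $k\le H$, Lemma 4(a) yields
$$\sum_t\|w_t\|_1\le14H\Big(M+2\sum\phi_t+2P\Big)\le14\cdot\frac{3\Lambda}\alpha\cdot25\Lambda P .$$

(b) For $t,\tau\in I$, the hypothesis and (4) give
$$\phi_t\ge\ell_\tau\cdot(u_t+w_t)-c_t(L_\tau)\ge\phi_\tau+\ell_\tau\cdot w_t-\ell_\tau\cdot(u_\tau-u_t)-V_I .$$
Sum over all pairs $(t,\tau)\in I^2$. The $\phi$ terms cancel, and (6) leaves
$$\sum_{t\in I}\|w_t\|_1\le H(14M_I+2V_I/\alpha).$$
In a leftover round, $u_t(N)+w_t(N)-c_t(N)\le\phi_t\le u_t(N)$. So $\|w_t\|_1\le c_t(N)\le V$. By Lemma 4(b), the total is at most $129HV/\alpha\le C_0\Lambda V/\alpha^2$. ∎

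*Proof of Theorem 1.* By Lemma 1(b),
$$r^*_{i,t}-r_{i,t}\le s_{i,t}+\ell_{i,t}u_{i,t}.\tag{7}$$
By Lemma 1(c), Lemma 5(a) applies to $w_t=s_{i,t}\mathbf e_i$. This bounds the sum of the first terms. Lemma 3(a) bounds the sum of the second terms, which proves the regret bound.

Lemmas 1(b) and 3(d), together with (1), give
$$\mathrm{WL}\le\sum_t\ell_t\cdot u_t\le3\alpha\Lambda\,\mathrm{OPT}+1.\tag{8}$$
This holds for every $\alpha\le1/(8\Lambda)$.

Finally, $\tilde u_t\le\pi_t$ because $\tilde u_t\in K_t$. Lemmas 1(a) and 2 then give
$$R_t\ge W_t(N)-u_t(N)\ge R_t^{\rm Vic}-2k\phi_t.$$
By Lemma 4(a), $\sum\phi_t\le6\Lambda P$. ∎

The rate $\alpha^*$ depends on $P$. However, the exchange can compute the slacks $s_{i,t}=R_t-\max B_{i,t}$ from the bids alone. For a single item, the winner's slack is the gap between the two highest bids.

Let $\alpha_j=2^{-j}/(8k\Lambda)$, and start with $j=\lceil\log_2T\rceil$. Whenever $j>0$ and the sum of $\max_is_{i,t}$ over the current phase exceeds $\alpha_jT$, the exchange announces a restart. All learners then restart APT with $j$ reduced by one. If bids are public, no announcement is needed.

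**Corollary 1.** *This scheme uses at most $\lceil\log_2T\rceil$ announcements and no knowledge of $P$. It guarantees $\mathrm{DR}_i=O(\Lambda\sqrt{TP}+k\Lambda^3P)$ for every $i$.*

*Proof.* The lemmas hold, with the same $\Lambda$, for any horizon of at most $T$ rounds. By the triangle inequality, each phase has core path length at most $P$, including its initial distance from $\{0\}$.

Apply Lemma 5(a) to the largest slack of each round. A phase can end in a restart only if $\alpha_jT\le C_0\Lambda^2P/\alpha_j$. So every rate used is at most $2\Lambda\sqrt{C_0P/T}$. By (7) and Lemma 3(a), a phase with $j>0$ contributes at most $7\alpha_jT+\Lambda+1$. By Theorem 1, a phase with $j=0$ contributes at most $6\alpha_0T+\Lambda+8C_0k\Lambda^3P$. There are $O(\Lambda)$ phases, and their rates form a geometric sequence. ∎

### 4.2. Total Dynamic Regret under the Variation Constraint

For substitutes we can bound the sum of all regrets, even when the market drifts too quickly for the condition $\alpha\le1/(8k\Lambda)$ to be useful. Define
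$$\rho(k,T,V)=\min\{k\sqrt{TV},\ (kT)^{2/3}V^{1/3}\}.$$
The first term is the smaller one exactly when $V\le T/k^2$.

**Theorem 2.** *Suppose the learners are substitutes and $1\le V\le kT$. If all run APT with $\alpha=\rho/(8\Lambda kT)$, then*
$$\sum_i\mathrm{DR}_i+\mathrm{WL}=O\big(\Lambda^3\rho(k,T,V)\big).$$

*Proof.* By submodularity and Lemma 1(c),
$$\Phi_t(u_t+s_t)-\phi_t\le\sum_i\big[\Phi_t(u_t+s_{i,t}\mathbf e_i)-\phi_t\big]=0 .$$
So Lemma 5 applies to the whole slack vector $w_t=s_t$. By (7) and (8),
$$\sum_i\mathrm{DR}_i+\mathrm{WL}\le6\alpha\Lambda kT+2+\sum_t\|s_t\|_1.\tag{9}$$
The first two terms are $O(\rho)$.

If $V\le T/k^2$, then $\alpha=\sqrt{V/T}/(8\Lambda)\le1/(8k\Lambda)$. Lemma 5(a) with $P=2kV$ bounds the last term by $16C_0\Lambda^3\rho$. Otherwise $\alpha=(V/(kT))^{1/3}/(8\Lambda)\le1/(8\Lambda)$, and Lemma 5(b) bounds it by $64C_0\Lambda^3\rho$. ∎

### 4.3. Vickrey Payoffs and Incentives

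Dynamic regret holds the competing bids fixed. A strategic learner might do better by steering them, for example by teaching her rivals to shade more. For substitutes this gains little.

**Theorem 3.** *Fix a sequence of valuations and outside terms for which the learners are substitutes, with $P\le T$. Suppose all learners run APT with rate $\alpha^*$. Then*
$$\sum_t\|r_t-\pi_t\|_1=\tilde O(k\sqrt{TP}).$$
*A learner who switches to any other strategy, even with advance knowledge of the whole sequence, gains at most $\tilde O(k\sqrt{TP})$.*

*Proof.* By (2) and Lemma 1(a),
$$r_i^*=R(0)-R(1)=1-\big[\Phi(1,u_{-i})-\Phi(0,u_{-i})\big].$$
By submodularity this is smallest at $u_{-i}=0$, where it equals $\pi_i$. So $r^*_{i,t}\ge\pi_{i,t}$. Also $r_t\le u_t$ and $\tilde u_t\le\pi_t$. Therefore
$$\|r_t-\pi_t\|_1\le\sum_i(r^*_{i,t}-r_{i,t})+2k\phi_t.$$
The first claim follows from (9) and Lemmas 4(a) and 5(a).

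Now let learner $j$ deviate, and let all quantities refer to the resulting play. Her bids are nonnegative, so $R_t\ge W_t(N\setminus\{j\})-\sum_{i\ne j}u_{i,t}$. Combining this with $R_t+r_t(N)\le W_t(N)$ gives
$$r_{j,t}\le\pi_{j,t}+\sum_{i\ne j}(u_{i,t}-r_{i,t})\le\pi_{j,t}+\sum_{i\ne j}\ell_{i,t}u_{i,t}.$$
We may assume her total reward is nonnegative, since otherwise she gains nothing. By (1), the others then earn at most $\mathrm{OPT}$ together. Lemma 3(d) holds whatever she does, so
$$\sum_tr_{j,t}\le\sum_t\pi_{j,t}+3\alpha^*\Lambda kT+1.$$
By the first claim, following APT earns her at least $\sum_t\pi_{j,t}-\tilde O(k\sqrt{TP})$. ∎

## 5. Dynamic Regret Lower Bounds

The lower bounds allow the learners to use different policies, share randomness, and know the construction. A learner who is served observes nothing beyond her bundle. An unserved learner may be told anything. The bounds thus cover both binary and winning-bid feedback.

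A *group* consists of $q$ learners and $q$ items. Each learner can receive only her own item, which she values at $1$. A unit-demand outsider bids $m$ on each item of the group. If every learner bids at least $m$, all are served. Otherwise exactly one is unserved, namely the lowest bidder, with ties broken by index. A change in $m$ matters to all $q$ learners, but only one of them can notice it per round.

**Lemma 6.** *Let $h\ge\max\{q,2\}$. Suppose that during a batch of $h$ rounds, $m$ equals $0$ or $1/h$ according to a fresh fair coin. Then the group's expected total regret in the batch is at least $q/8$.*

*Proof.* Fix the earlier history and the policies' randomness. Regret is nonnegative in every round, so it suffices to find regret $q/4$ for one value of the coin.

Consider play under $m=1/h$. An unserved learner has regret at least $1-1/h\ge1/2$. If someone is unserved in at least $q/2$ rounds, we are done.

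Otherwise, more than $q/2$ learners are served throughout the batch. Moreover, in more than $h/2$ rounds every learner bids at least $1/h$. Under $m=0$ everyone is always served. The learners who were served throughout therefore see the same observations and submit the same bids. Each of them now overpays by at least $(h/2)(1/h)=1/2$ in total. ∎

**Theorem 4.** *Let $n\ge k$ and $2k\le V\le kT$. For every profile of policies there is a sequence of assignment markets with $V_T\le V$ and*
$$\mathbb E\Big[\sum_i\mathrm{DR}_i\Big]\ge\frac{\rho(k,T,V)}{96}.$$
*For $2\le P\le T$, there is also a sequence with $P_T\le P$ in which one learner has expected regret at least $\sqrt{TP}/96$.*

*Proof.* Let
$$h_0=\frac{kT}\rho=\max\{(T/V)^{1/2},(kT/V)^{1/3}\},\qquad h=\lceil2h_0\rceil.$$
The range of $V$ gives $T\ge2$ and $1\le h_0\le\sqrt{T/2}$. So $2\le h\le\min\{3h_0,T\}$.

Form $G=\lfloor k/q\rfloor$ groups of size $q=\min\{h,k\}$, so that $Gq\ge k/2$. All other learners are ineligible for every item. In each of $\lfloor T/h\rfloor$ batches, draw the outside bid as in Lemma 6. Keep it unchanged in any leftover rounds.

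A group that meets $L$ in $j\ge1$ learners contributes $j-m$ to $c_t(L)$. Hence $\|c_1\|_\infty\le k$, and each batch boundary adds at most $G/h$ to $V_T$. Therefore
$$V_T\le k+\frac{kT}{qh^2}=k+\max\Big\{\frac{kT}{h^3},\frac T{h^2}\Big\}\le\frac V2+\frac V4 .$$
By Lemma 6, the expected total regret is at least
$$\Big\lfloor\frac Th\Big\rfloor\frac{Gq}8\ge\frac{kT}{32h}\ge\frac\rho{96}.$$
Some realization of the coins attains this bound.

For the last claim, use the construction with $k=1$ and $V=P$. Only one learner is eligible, and $P_T=V_T$. ∎

## 6. Conclusion

Slow variation of competing bids need not be assumed. A suitable policy derives the needed stability from slow variation of the fundamentals, in every first-price package auction and from one bit of feedback per round. For $P\le T/k^2$, each bidder then attains the optimal rate of a lone learner up to logarithms.

Three questions remain open. First, our learners share a rate $\alpha$, and adapting it to unknown drift uses public signals. We do not know whether private tuning can achieve the same bounds. Second, with complements we have not shown that the term $kP$ in Theorem 1 is necessary. Third, the cube-root lower bound relies on winners learning nothing about the competition. Telling each winner her minimum winning bid might improve that exponent.
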